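\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Rates for Last Round Convergence and Instant Regret in Repeated Games with Asymmetric Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies repeated zero-sum games in which the column player knows the $n\times m$ payoff matrix and the row player runs a no-regret algorithm. Dinh, Tran-Thanh, Nguyen and Zemkoho showed that the column player can force last round convergence. We determine how fast she can do so. Suppose that the row player uses multiplicative weights with unknown step sizes, whose sum up to round $t$ is $S_t$. For any $q\in(0,1)$, our algorithm stays within $O((\log n/S_t)^q)$ of a minimax strategy, while the row player's exploitability and the column player's regret in round $t$ are $O((\log n/S_t)^{1-q})$. This holds in every round of every game. For constant and polynomially decreasing step sizes, we prove that these exponents are optimal, even for a column player who can predict her opponent. In particular, the optimal game-independent exponent for the duality gap is $1/2$. While keeping last round convergence, we reduce the instant regret from $O(T^{3/4})$ to $O(\sqrt T\log T)$ for the standard step sizes and from $O(\sqrt T)$ to $O(\log^2T)$ for constant ones, and we no longer assume a fully mixed equilibrium. We also treat follow-the-regularized-leader and the linear and optimistic multiplicative weight updates.
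\end{abstract}

\section{Introduction}

When both players of a repeated zero-sum game use no-regret algorithms, their average strategies approach the set of minimax equilibria \cite{FS99}. The strategies that they actually play need not do so: they can cycle, or drift to the boundary \cite{MPP18,BP18}. This matters whenever a change of strategy has a cost.

Dinh, Tran-Thanh, Nguyen and Zemkoho \cite{DTNZ20} showed that one well-informed player can remove this instability. Their column player knows the payoff matrix and runs an algorithm called LRCA, which alternates a minimax strategy with small perturbations of it. Against the multiplicative weight update (MWU), play converges to a minimax equilibrium \cite[Theorem 5]{DTNZ20}. They also bound the \emph{instant regret}, which compares the column player with the best response in each round. If the row player has a fully mixed minimax strategy, it is $O(\sqrt{n\log n}\,T^{3/4})$ for the standard decreasing step sizes and $O(\sqrt{n\log n}\,T^{1/2})$ for a constant one \cite[Theorem 15]{DTNZ20}.

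Their analysis bounds the time until \emph{some} round is close to equilibrium, but gives no rate for the last round. It also leaves open how much regret is needed to obtain stability. In this paper we answer both questions, with matching upper and lower bounds on the exponents.

\subsection{Our contributions}

Let $S_t$ be the sum of the row player's first $t$ step sizes. First, we let the column player choose any small non-increasing bound $\alpha_t$ on her distance from a minimax strategy. Our algorithm respects this bound. Against MWU, it makes both the row player's exploitability and the regret of round $t$
\[
O\!\left(\frac{\log n}{\alpha_tS_t}\right)
\]
in every game (Theorem~\ref{thm:mwu}). Play converges if $\alpha_t\to0$ and $\alpha_tS_t\to\infty$. Different choices of $\alpha_t$ give the following bounds, whose constants do not depend on the game.
\begin{center}
\small
\begin{tabular}{lll}
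\hline
 & LRCA \cite{DTNZ20} & This paper\\
\hline
Duality gap in round $t$ & tends to $0$ & $O(\sqrt{\log n/S_t})$\\
Instant regret, step size $\asymp\sqrt{\log n/t}$ & $O(\sqrt{n\log n}\,T^{3/4})$ & $O(\sqrt{T\log n}\,\log T)$\\
Instant regret, constant step size & $O(\sqrt{n\log n}\,T^{1/2})$ & $O(\log n\,\log^2T)$\\
Games covered by the regret bounds & fully mixed & all\\
\hline
\end{tabular}
\end{center}

Second, we prove that this trade-off cannot be improved (Theorem~\ref{thm:lower}). If the column player's exploitability is of order $S_t^{-q}$, then neither the row player's exploitability nor the average instant regret can be of order $S_t^{-r}$ with $r>1-q$. This holds for all sequences of column strategies, and even if the constants grow subexponentially with the size of the game. If the constants may depend on the entries of the matrix, our algorithm converges faster than any polynomial and has bounded instant regret (Appendix~\ref{app:further}).

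\subsection{Related work}

The closest work is \cite{DTNZ20} and its published version \cite{DNZT21}, which also covers general regularizers. We take from it the setting, the idea of perturbing a minimax strategy, and the use of relative entropy to identify the limit. The same authors later obtained $O(\sqrt T)$ instant regret against slowly moving opponents by best responding to the previous round \cite{DNZT23}, without a convergence guarantee for that algorithm. Indeed, exact best responses to MWU can lead to periodic play \cite{GMY24}. Other work on informed players studies their total payoff \cite{ADD24,SV26}, or the states that they can reach in continuous time \cite{ZDD26}.

Last round convergence is well studied when both algorithms can be chosen \cite{DP19,WLZL21,Ora26}, and a game-independent rate of order $1/t$ is then possible \cite{CLWZ25}. Our lower bound shows that one player cannot enforce that rate against MWU. It exploits the slow recovery of suppressed actions, which Cai et al.\ \cite{Cai24} used to slow down optimistic self-play. Here the construction must defeat every column sequence.

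Several of our tools are known. The quadratic correction in our algorithm resembles that of the Prod analysis \cite{CMS07}, and we cancel prediction errors against movement terms as in \cite{RS13}. The two rules of Section~\ref{sec:ftrl} adapt the proximal point method \cite{Roc76} and Nesterov's smoothing \cite{Nes05}, and their analysis uses the be-the-leader inequality \cite{KV05}.

\subsection{Key assumptions}

\begin{itemize}
\item[$A1$:] The column player knows the matrix $A$ and observes $x_t^\top A$ after round $t$.
\item[$A2$:] The row player uses one of the four algorithms of Section~\ref{sec:conv}. The column player knows which one, and knows its starting point.
\end{itemize}
Assumption $A1$ is that of \cite{DTNZ20}. Assumption $A2$ asks for more than LRCA needs, since LRCA does not adapt to the type of opponent. The step sizes are unknown to the column player, except in Theorem~\ref{thm:ftrl}(a). Our lower bounds hold whatever she knows.

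\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:conv} gives the algorithm and its convergence rates. Section~\ref{sec:regret} contains the lower bounds and the regret bounds, and Section~\ref{sec:concl} lists open questions. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

Let $A\in[0,1]^{n\times m}$ with $n\ge2$. In round $t$ the players simultaneously choose mixed strategies $x_t\in\Delta_n$ and $y_t\in\Delta_m$, and the row player pays $x_t^\top Ay_t$ to the column player. Put
\[
f(x)=\max_{y\in\Delta_m}x^\top Ay,\qquad g(y)=\min_{x\in\Delta_n}x^\top Ay,\qquad v=\min f=\max g .
\]
The \emph{exploitabilities} of $x$ and $y$ are $f(x)-v$ and $v-g(y)$. Their sum is the \emph{duality gap}. Let $X^*$ be the set of minimizers of $f$, fix a maximizer $y^*$ of $g$, and write
\[
B=A-v\mathbf 1\mathbf 1^\top,\qquad b=By^*,\qquad \ell_t=By_t,\qquad d(y)=\tfrac12\|y-y^*\|_1 .
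\]
For all $x^*\in X^*$ and $y\in\Delta_m$,
\begin{equation}\label{eq:basic}
b\ge0,\qquad {x^*}^\top By\le0,\qquad b=0\text{ on the support of }x^*,\qquad \|By-b\|_\infty\le d(y).
\end{equation}
In particular $v-g(y)\le d(y)$.

\begin{definition}[\cite{DTNZ20}]
The regret of round $t$ is $\rho_t=f(x_t)-x_t^\top Ay_t\ge0$. The \emph{instant regret} is $IR_T=\sum_{t\le T}\rho_t$.
\end{definition}

\begin{definition}
Let $\delta=10^{-3}$. A \emph{budget} is a sequence $\delta\ge\alpha_1\ge\alpha_2\ge\dots>0$. It defines the sets $Y_t=\{y\in\Delta_m:d(y)\le\alpha_t\}$.
\end{definition}
These sets are convex and decreasing. The set $Y_t$ contains $(1-s)y^*+se_j$ for every unit vector $e_j$ and every $s\in[0,\alpha_t]$. Our upper bounds hold along each trajectory, so budgets and variable step sizes may depend on past play. We do not optimize constants.

Products, quotients and scalar functions of vectors are taken coordinatewise. The relative entropy is $RE(x\|p)=\sum_ix(i)\log(x(i)/p(i))$. It satisfies the standard inequalities
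\begin{equation}\label{eq:RE}
\tfrac12\|x-p\|_1^2\le RE(x\|p)\le\sum_i\frac{(x(i)-p(i))^2}{p(i)}.
\end{equation}

\section{Last round convergence to minimax equilibrium}\label{sec:conv}

Algorithm~\ref{alg} responds to the row player's previous strategy within the set $Y_t$. It uses the risk-averse utility
\[
\phi(s)=s-10s^2 ,
\]
and it only considers the rows in $I=\{i:b(i)\le3\delta\}$. By \eqref{eq:basic}, $I$ contains the support of every $x^*\in X^*$. We write $p_t$ for $x_t$ conditioned on $I$, and $\pi_t=\sum_{i\notin I}x_t(i)$ for the remaining mass.

\begin{algorithm}[ht]
\textbf{Input:} Round $t$, budget $\alpha_t$, previous strategy $x_{t-1}$ of the row player\\
\textbf{Output:} Strategy $y_t$\\
\eIf{$t=1$}{$y_1=y^*$}{$p_{t-1}:=x_{t-1}$ conditioned on $I$\\
$y_t\in\argmax_{y\in Y_t}\ p_{t-1}^\top\phi(By)$}
\caption{Risk-averse response}\label{alg}
\end{algorithm}

Each round solves one convex quadratic program. LRCA avoids overshooting by making its perturbation proportional to $f(x_{t-1})-v$, so its progress is quadratic in this quantity. Our penalty charges a perturbation only through its effect on the rows that currently carry weight. The column player can therefore spend her whole budget in directions to which the row player reacts slowly.

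\subsection{Last round convergence under MWU}

\begin{definition}[\cite{FS99}]
The row player follows MWU if $x_1$ is fully mixed and $x_{t+1}\propto x_t\exp(-\mu_tAy_t)$, with step sizes $\mu_t>0$.
\end{definition}
Put $S_t=\sum_{s\le t}\mu_s$ and $D=2+\log(1/\min_ix_1(i))$. For the uniform start, $D=2+\log n$.

The feedback suffices to run Algorithm~\ref{alg}. Suppose that $x_t$ is known. If $Ay_t$ is a constant vector, then $x_{t+1}=x_t$. Otherwise the observed number $x_{t+1}^\top Ay_t$ is strictly decreasing in $\mu_t$, since its derivative is minus a variance. It therefore determines $\mu_t$ and $x_{t+1}$.

Write $\|z\|_{[t]}^2=\sum_{i\in I}p_t(i)z(i)^2$. For $t\ge2$ define
\[
V_t=p_{t-1}^\top\phi(\ell_t),\qquad \sigma_t=\|\ell_t-\ell_{t-1}\|_{[t-1]},\qquad W_t=V_t+7\sigma_t^2,
\]
and $\Phi_t(x^*)=RE(x^*\|p_t)+3W_t$. In the next two lemmas, the row player follows MWU with $\mu_t\le1$ and the column player follows Algorithm~\ref{alg}.

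\begin{lemma}\label{lem:pot}
The sequence $W_t$ is non-negative and non-increasing. For all $t\ge2$ and $x^*\in X^*$,
\[
\Phi_t(x^*)-\Phi_{t+1}(x^*)\ge\mu_tW_t\qquad\text{and}\qquad W_t\le D/S_t .
\]
\end{lemma}

The second lemma turns this bound on $W_t$ into a bound on exploitability without losing a square root.

\begin{lemma}\label{lem:delay}
For $T\ge2$ we have $p_T^\top\ell_T\ge-W_T/2$ and $\pi_T\le e^{D-\delta S_T}$. If $\varepsilon:=D/(\alpha_TS_T)\le1$, then also $\pi_T\le\varepsilon$ and $f(p_T)-v\le4.1\,\varepsilon$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:pot} and~\ref{app:delay}. They give our main result.

\begin{theorem}\label{thm:mwu}
Let $A\in[0,1]^{n\times m}$. Suppose that the row player follows MWU with arbitrary step sizes $\mu_t\in(0,1]$, and that the column player follows Algorithm~\ref{alg} with any budget. Then, for every $t$,
\begin{equation}\label{eq:main}
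d(y_t)\le\alpha_t,\qquad \max\{f(x_t)-v,\ \rho_t\}\le\frac{6D}{\alpha_tS_t}.
\end{equation}
If $\alpha_t\to0$ and $\alpha_tS_t\to\infty$, then $(x_t,y_t)$ converges to a minimax equilibrium.
\end{theorem}

\begin{proof}
The first bound holds by construction. The functions $f(x)-v$ and $f(x)-x^\top Ay_t$ are convex in $x$ and take values in $[0,1]$. Passing from $p_t$ to $x_t$ thus increases them by at most $\pi_t$. By Lemma~\ref{lem:delay}, for $t\ge2$,
\begin{equation}\label{eq:split}
\max\{f(x_t)-v,\ \rho_t\}\le f(p_t)-v+\tfrac12W_t+\pi_t .
\end{equation}
Let $\varepsilon=D/(\alpha_tS_t)$. If $\varepsilon>1$, then \eqref{eq:main} is trivial. Otherwise $t\ge2$ and $W_t\le\delta\varepsilon$, so the right side of \eqref{eq:split} is at most $(4.1+\delta+1)\varepsilon\le6\varepsilon$.

Now let $\alpha_t\to0$ and $\alpha_tS_t\to\infty$. Then $y_t\to y^*$, and $W_t$, $\pi_t$ and $f(p_t)-v$ tend to zero. Let $\bar x$ be the limit of a subsequence of $p_t$. Then $\bar x\in X^*$, and $\Phi_t(\bar x)\to0$ along that subsequence. By Lemma~\ref{lem:pot}, $\Phi_t(\bar x)$ is non-increasing, so the whole sequence tends to zero. Hence $p_t\to\bar x$ and $x_t\to\bar x$.
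\end{proof}

\begin{corollary}\label{cor}
Let $q\in(0,1)$. Against MWU with unknown step sizes $\mu_t\in(0,1]$, the column player can ensure that, for every $t$,
\[
d(y_t)\le(D/S_t)^q,\qquad \max\{f(x_t)-v,\ \rho_t\}\le\tfrac{12}{\delta}(D/S_t)^{1-q},
\]
and that play converges to a minimax equilibrium if $S_t\to\infty$. For $q=1/2$, the duality gap is $O(\sqrt{D/S_t})$.
\end{corollary}

\begin{proof}
If $Ay_s$ is constant, reset $\mu_s$ to $1$. This leaves the trajectory unchanged and only strengthens the claim. The column player then knows $S_{t-2}$ before round $t$, where $S_{-1}=S_0=0$. She takes $\alpha_t=\delta(1+S_{t-2}/D)^{-q}$. Since $D+S_{t-2}\ge S_t$, we have $\alpha_t\le(D/S_t)^q$. If $S_t\ge D$, then $\alpha_t\ge\frac\delta2(D/S_t)^q$ and Theorem~\ref{thm:mwu} applies. If $S_t<D$, the second bound is trivial.
\end{proof}

\begin{remark}
The proofs use nothing about $y_1$ except $y_1\in Y_1$. If $\mu_t\le1$ holds only from some round on, we may treat that round as the first. The convergence statement therefore covers all step sizes allowed in \cite[Theorem 5]{DTNZ20}, and does not need them to be monotone.
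\end{remark}

\subsection{Last round convergence under FTRL}\label{sec:ftrl}

\begin{definition}
Let $R$ be continuous and strictly convex on $\Delta_n$, and let $\mu>0$. The row player uses follow-the-regularized-leader (FTRL) if
\[
x_t=\argmin_{x\in\Delta_n}\ \sum_{s<t}x^\top Ay_s+R(x)/\mu .
\]
\end{definition}
The choice $R=\frac12\|\cdot\|_2^2$ is the lazy mirror descent studied in \cite{DTNZ20}. Put $D_R=\max R-\min R$, $L_t=\sum_{s\le t}\ell_s$ and $F(L)=\min_{x\in\Delta_n}\{x^\top L+R(x)/\mu\}$. In the next theorem, neither the equilibrium nor the iterates need to be fully mixed.

\begin{theorem}\label{thm:ftrl}
Suppose that the row player follows FTRL.
\begin{itemize}
\item[(a)] If $R$ and $\mu$ are known, let $y_t\in\argmax_{y\in Y_t}F(L_{t-1}+By)$. Then
\[
\rho_{t+1}\le f(x_{t+1})-v\le\frac{D_R}{\alpha_t\mu t}.
\]
Play converges to a minimax equilibrium if $\alpha_t\to0$ and $t\alpha_t\to\infty$.
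\item[(b)] Suppose that $R$ and $\mu$ are unknown, that $\mu\le1$, and that $R$ is $1$-strongly convex for $\|\cdot\|_2$. Let $y_1=y^*$ and
\[
y_t\in\argmax_{y\in\Delta_m}\ x_{t-1}^\top Ay-P(y),\qquad P(y)=10\|A(y-y^*)\|_2^2+d(y)^2 .
\]
Then play converges to a minimax equilibrium. With $C=12+D_R/\mu$,
\[
d(y_t)\le\sqrt{C/t},\qquad f(x_t)-v\le7\sqrt{nC/t},\qquad IR_T\le14\sqrt{nCT}+6 .
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:ftrl}.

\subsection{Last round convergence under LMWU}

\begin{definition}
The row player follows the linear multiplicative weight update (LMWU) if $x_1$ is fully mixed and $x_{t+1}\propto x_t(\mathbf 1-\mu_tAy_t)$.
\end{definition}

\begin{theorem}\label{thm:lmwu}
Against LMWU with $\mu_t\in(0,1/2]$, Algorithm~\ref{alg} satisfies \eqref{eq:main} with $D$ replaced by $D+4\sum_{s\le t}\mu_s^2\alpha_s^2$. If this series converges, $\alpha_t\to0$ and $\alpha_tS_t\to\infty$, then play converges to a minimax equilibrium.
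\end{theorem}
The proof is in Appendix~\ref{app:lmwu}.

\subsection{Last round convergence under OMWU}

\begin{definition}[\cite{DP19}]
The row player follows the optimistic multiplicative weight update (OMWU) if $x_1$ is fully mixed and $x_{t+1}\propto x_t\exp(-2\mu Ay_t+\mu Ay_{t-1})$. We use the convention $Ay_0=0$.
\end{definition}

\begin{theorem}\label{thm:omwu}
Suppose that the row player follows OMWU with unknown $\mu\in(0,1]$. Let the column player run Algorithm~\ref{alg} on the sequence $\hat x_t\propto x_1\exp(-\mu\sum_{s<t}Ay_s)$ in place of $x_t$. Then all conclusions of Theorem~\ref{thm:mwu} hold for $(x_t,y_t)$, with $S_t=\mu t$.
\end{theorem}
The proof is in Appendix~\ref{app:omwu}.

\section{Optimal no-instant-regret algorithms}\label{sec:regret}

We first show what a stable column player cannot achieve, and then give regret bounds that meet this limit. In this section the multiplicative updates start from the uniform distribution.

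\begin{theorem}\label{thm:lower}
Let the row player follow MWU with $\mu_t=\mu t^{-\beta}$, where $0<\mu\le1$ and $0\le\beta<1$. Let $q\in(0,1)$, $r>1-q$ and $1\le C_K=2^{o(K)}$. For every sufficiently large $K$, there is a $(K+2)\times2K$ game in which no sequence $(y_t)$ satisfies
\[
v-g(y_t)\le C_KS_t^{-q}\quad\text{for all }t
\]
together with either of the following:
\begin{itemize}
\item[(i)] $f(x_t)-v\le C_KS_t^{-r}$ for all $t$;
\item[(ii)] $IR_T\le C_KTS_T^{-r}$ for all $T$.
\end{itemize}
In particular, no sequence keeps the duality gap below $C_KS_t^{-r}$ for all $t$ if $1/2<r<1$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The game contains a chain of rows $1,\dots,K$. To make early progress, the column player must give some row $k<K$ a cumulative loss of at least about $2^k$. While that row is suppressed, the row player stays about $2^{-k}$ away from optimality. A nearly unexploitable column player can only undo the loss slowly.

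Theorem~\ref{thm:lower} constrains only the exploitability of $y_t$. If its distance from $y^*$ is constrained, a simple example also gives the dependence on $n$.

\begin{proposition}\label{prop}
Fix $n\ge16$, $T$, step sizes and a budget, and let $\varepsilon=\min\{1/2,\ \log n/(4\sum_{s\le T}\mu_s\alpha_s)\}$. There is an $n\times2$ game with unique $y^*$ in which, against MWU, every sequence $y_t\in Y_t$ has $f(x_t)-v\ge\varepsilon/2$ and $\rho_t\ge\varepsilon/4$ for all $t\le T$.
\end{proposition}

\begin{proof}
Let the first column be constantly $1/2$. Let the second equal $1/2-\varepsilon$ in row $1$ and $1/2+\varepsilon$ elsewhere. Then $v=1/2$, $y^*=e_1$ and $d(y)=y(2)$. For $t\le T$,
\[
x_t(1)\le\tfrac1n\exp\Big(2\varepsilon\sum_{s\le T}\mu_s\alpha_s\Big)\le n^{-1/2}\le\tfrac14 .
\]
Hence $f(x_t)-v=\varepsilon(1-2x_t(1))\ge\varepsilon/2$ and $\rho_t=y_t(1)(f(x_t)-v)\ge\varepsilon/4$.
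\end{proof}

Thus \eqref{eq:main}, where it is non-trivial, is tight up to a constant factor whenever $\sum_{s\le t}\mu_s\alpha_s=O(\alpha_tS_t)$. We now sum it over the rounds.

\begin{theorem}\label{thm:regret}
In every game and for $T\ge2$, the following bounds hold with absolute constants, and play converges to a minimax equilibrium.
\begin{itemize}
\item[(a)] Against MWU with non-increasing $\mu_t\le1$ and $S_t\to\infty$, the algorithm of Corollary~\ref{cor} has
\[
IR_T=O\big(q^{-1}T(\log n/S_T)^{1-q}\big).
\]
\item[(b)] Let $\alpha_t=\delta/\log(et)$. Against MWU or OMWU with constant step size $\mu\le1$,
\[
IR_T=O(\mu^{-1}\log n\,\log^2T).
\]
Against FTRL, the rule of Theorem~\ref{thm:ftrl}(a) has $IR_T=O(1+\mu^{-1}D_R\log^2T)$.
\item[(c)] With the budget of (b), against MWU or LMWU with $\mu_t=\min\{1/2,\sqrt{8\log n/t}\}$,
\[
IR_T=O(\sqrt{T\log n}\,\log T).
\]
\end{itemize}
\end{theorem}

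\begin{proof}
In (a), $S_t\ge tS_T/T$ for $t\le T$, so $\sum_{t\le T}S_t^{q-1}\le q^{-1}TS_T^{q-1}$. For (b), sum the bounds of Theorems~\ref{thm:mwu}, \ref{thm:omwu} and~\ref{thm:ftrl}(a). In (c), the rounds $t\le32\log n$ contribute at most $\min\{T,32\log n\}\le\sqrt{32T\log n}$. In later rounds $S_t\ge t\mu_t=\sqrt{8t\log n}$. Also $\sum_s\mu_s^2\alpha_s^2=O(\log n)$. Theorems~\ref{thm:mwu} and~\ref{thm:lmwu} then give $\rho_t=O(\sqrt{\log n/t}\,\log T)$. In each case the convergence conditions of Section~\ref{sec:conv} hold.
\end{proof}

\begin{remark}
Let $\mu_t=\mu t^{-\beta}$. By Corollary~\ref{cor} and Theorems~\ref{thm:lower} and~\ref{thm:regret}(a), the exponent $q$ for the column player is compatible with the exponent $r$ for the row player, or for the average instant regret, if and only if $q+r\le1$. The orders $T^{3/4}$ and $T^{1/2}$ of \cite{DTNZ20} correspond to $r=1/2$.
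\end{remark}

\section{Conclusion}\label{sec:concl}

We have found the optimal game-independent exponents for last round convergence and instant regret when an informed player faces MWU. The same upper bounds hold against OMWU and against FTRL with known parameters. Three questions remain open. The games in Theorem~\ref{thm:lower} grow in size, so better exponents may exist in a fixed dimension. Against an unknown regularizer we only reach the point $q=r=1/2$. Finally, we do not know whether the extra term in Theorem~\ref{thm:lmwu} is necessary.

\appendix

\section{Further last round convergence results}\label{app:further}

In a fixed game, Algorithm~\ref{alg} eventually converges much faster than the uniform rate. As in \cite{WLZL21}, the reason is a polyhedral error bound. We use two classical facts.
\begin{itemize}
\item Strict complementarity \cite{GT56}: $y^*$ can be chosen so that some $x^\circ\in X^*$ has support exactly $I_0=\{i:b(i)=0\}$.
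\item Hoffman's bound \cite{Hof52}: there is $H=H(A)$ such that every $x\in\Delta_n$ lies within Euclidean distance $H(f(x)-v)$ of $X^*$.
\end{itemize}

\begin{theorem}
In Theorem~\ref{thm:mwu}, let $y^*$ be strictly complementary. There are $C,c>0$, depending only on $A$, $y^*$ and $x_1$, such that
\[
\max\{f(x_t)-v,\ \rho_t\}\le Ce^{-c\alpha_tS_t}\qquad\text{for all }t.
\]
In particular, $IR_T$ is bounded when $\mu_t=\mu t^{-\beta}$ with $0\le\beta<1$ and $\alpha_t=\delta/\log(et)$.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:pot} shows that $\Phi_t(x^*)\le D$ for all $x^*\in X^*$ and $t\ge2$. Taking $x^*=x^\circ$ bounds $p_t(i)$ below by a positive constant for $i\in I_0$.

Let $a=f(p_t)-v$ and $\Phi_t=\min_{x^*\in X^*}\Phi_t(x^*)$. Apply the upper bound in \eqref{eq:RE} to the point of $X^*$ nearest to $p_t$. The rows of $I_0$ contribute $O(a^2)$, by Hoffman's bound. Each other row contributes $p_t(i)$, and has $b(i)>0$. Hence
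\[
\Phi_t\le C_1(a^2+p_t^\top b)+3W_t .
\]
Let $j$ be a best response to $p_t$, and put $s=\alpha_{t+1}a$. The strategy $(1-s)y^*+se_j$ lies in $Y_{t+1}$, and $b^2\le3\delta b$ on $I$. Therefore
\[
W_t\ge V_{t+1}\ge(1-s-60\delta)\,p_t^\top b+sa-20s^2\ge\tfrac12\big(p_t^\top b+\alpha_{t+1}a^2\big).
\]
It follows that $\alpha_{t+1}\Phi_t\le C_2W_t$, with $C_2\ge1$. Lemma~\ref{lem:pot} gives $\Phi_{t+1}\le(1-\mu_t\alpha_{t+1}/C_2)\Phi_t$, and so $\Phi_t\le D\exp(-\alpha_t(S_t-2)/C_2)$. Finally, $a\le\sqrt{2\Phi_t}$ by \eqref{eq:RE}, $W_t\le\Phi_t$, and $\pi_t\le e^{D-\alpha_tS_t}$. Insert these bounds in \eqref{eq:split}, and enlarge $C$ to cover $t=1$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:pot}}\label{app:pot}

All vectors indexed by rows are restricted to $I$, and $t\ge2$. The update is
\[
p_{t+1}=p_t\,w_t(\ell_t)/Z_t,\qquad w_t(s)=e^{-\mu_ts},\qquad Z_t=p_t^\top w_t(\ell_t).
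\]
By \eqref{eq:basic}, the coordinates of every $\ell_t$ lie in $[-\delta,4\delta]$. On this interval, in every round,
\begin{equation}\label{eq:w}
\begin{gathered}
0.92\le\phi'\le1.02,\qquad 0.99\le w_t/Z_t\le1.01,\qquad -1.01\le w_t'/Z_t\le0,\\
0\le w_t(s)-1+\mu_ts\le\mu_t^2s^2 .
\end{gathered}
\end{equation}
In particular $\|z\|_{[t]}^2\le1.01\|z\|_{[t-1]}^2$.

\emph{Step 1: optimality of $y_t$.} Let $u_t=p_{t-1}\phi'(\ell_t)=p_{t-1}(\mathbf 1-20\ell_t)\ge0$. The first-order condition is
\[
u_t^\top By\le u_t^\top\ell_t=V_t-10\|\ell_t\|_{[t-1]}^2\qquad(y\in Y_t).
\]
Take $y=y^*$, and then $y=(1-\alpha_t)y^*+\alpha_te_j$. Since $u_t^\top b\ge0$, we get
\begin{equation}\label{eq:opt}
10\|\ell_t\|_{[t-1]}^2\le V_t,\qquad u_t^\top Be_j\le V_t/\alpha_t\quad\text{for all }j .
\end{equation}
So $W_t\ge V_t\ge0$. As $\phi$ is quadratic, the first-order condition also gives
\begin{equation}\label{eq:conc}
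p_{t-1}^\top\phi(By)\le V_t-10\|By-\ell_t\|_{[t-1]}^2\qquad(y\in Y_t).
\end{equation}

\emph{Step 2: movement of the row player.} Put
\[
\chi_t^2=\sum_{i\in I}\frac{(p_t(i)-p_{t-1}(i))^2}{p_{t-1}(i)},\qquad G_t=(p_{t-1}-p_t)^\top\phi(\ell_{t-1}).
\]
Let $U=w_{t-1}(\ell_{t-1})/Z_{t-1}$ and $U'=\phi(\ell_{t-1})$. Under $p_{t-1}$ we have $\chi_t^2=\operatorname{Var}(U)$ and $G_t=-\operatorname{Cov}(U,U')$. By \eqref{eq:w}, for any two rows $i,k$,
\[
-(U(i)-U(k))(U'(i)-U'(k))\ge\tfrac{0.92}{1.01}(U(i)-U(k))^2 .
\]
Averaging over independent $i,k\sim p_{t-1}$ gives $G_t\ge0.9\chi_t^2$. For vectors $\ell,\ell'$ with coordinates in $[-\delta,4\delta]$, the Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:cs}
\big|(p_t-p_{t-1})^\top(\phi(\ell)-\phi(\ell'))\big|\le1.02\,\chi_t\|\ell-\ell'\|_{[t-1]}\le\tfrac14G_t+2\|\ell-\ell'\|_{[t-1]}^2 .
\end{equation}

\emph{Step 3: monotonicity.} Write
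\[
V_{t+1}=p_{t-1}^\top\phi(\ell_{t+1})-G_t+(p_t-p_{t-1})^\top\big(\phi(\ell_{t+1})-\phi(\ell_{t-1})\big).
\]
Apply \eqref{eq:conc} to $y_{t+1}\in Y_{t+1}\subseteq Y_t$, and \eqref{eq:cs} to the pairs $(\ell_{t+1},\ell_t)$ and $(\ell_t,\ell_{t-1})$. This gives
\[
V_{t+1}\le V_t-8\|\ell_{t+1}-\ell_t\|_{[t-1]}^2-\tfrac12G_t+2\sigma_t^2\le V_t-7\sigma_{t+1}^2-\tfrac12G_t+2\sigma_t^2 ,
\]
that is,
\begin{equation}\label{eq:mono}
W_t-W_{t+1}\ge5\sigma_t^2+\tfrac12G_t\ge0 .
\end{equation}

\emph{Step 4: relative entropy.} By \eqref{eq:cs}, $V_t\le p_t^\top\phi(\ell_t)+\frac54G_t+2\sigma_t^2$. With \eqref{eq:mono}, this gives
\begin{equation}\label{eq:now}
W_t\le p_t^\top\phi(\ell_t)+3(W_t-W_{t+1}).
\end{equation}
By \eqref{eq:w}, $\log Z_t\le Z_t-1\le-\mu_tp_t^\top\phi(\ell_t)$. Since $\mu_t\le1$, we obtain
\begin{equation}\label{eq:logZ}
\mu_tW_t\le-\log Z_t+3(W_t-W_{t+1}).
\end{equation}
On the other hand,
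\begin{equation}\label{eq:REstep}
RE(x^*\|p_{t+1})-RE(x^*\|p_t)=\log Z_t-{x^*}^\top\log w_t(\ell_t).
\end{equation}
Here $-{x^*}^\top\log w_t(\ell_t)=\mu_t{x^*}^\top\ell_t\le0$. Adding \eqref{eq:logZ} and \eqref{eq:REstep} proves the first inequality of the lemma.

Finally, $W_2\le4\delta+7(5\delta)^2\le0.005$ and $RE(x^*\|p_2)\le D-2-\log0.99$. Since $W_t$ is non-increasing,
\[
S_tW_t\le W_2+\sum_{s=2}^t\mu_sW_s\le W_2+\Phi_2(x^*)\le D. \tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:delay}}\label{app:delay}

\emph{Step 1: rows outside $I$.} Choose $i_0$ with $b(i_0)=0$. For $i\notin I$ we have $\ell_t(i)\ge2\delta$, while $\ell_t(i_0)\le\delta$. So round $t$ multiplies $x_t(i)/x_t(i_0)$ by at most $w_t(2\delta)/w_t(\delta)\le e^{-\delta\mu_t}$. Therefore
\[
\pi_T\le\pi_T/x_T(i_0)\le e^{D-2-\delta S_{T-1}}\le e^{D-\delta S_T}.
\]
If $\varepsilon\le1$, then $\delta S_T/D\ge1/\varepsilon\ge1$, so this is at most $e^{1-1/\varepsilon}\le\varepsilon$.

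\emph{Step 2: a linear recursion.} Let $t\ge2$. By \eqref{eq:mono} and \eqref{eq:opt}, $\chi_t^2\le2W_t/0.9$ and $\|\ell_t\|_{[t-1]}^2\le W_t/10$. Also $p_{t-1}^\top\ell_t=V_t+10\|\ell_t\|_{[t-1]}^2$. Hence
\begin{equation}\label{eq:small}
\chi_t^2\le3W_t,\qquad 0\le p_{t-1}^\top\ell_t\le2W_t,\qquad \|(p_t-p_{t-1})\ell_t\|_1\le\chi_t\|\ell_t\|_{[t-1]}\le\tfrac12W_t .
\end{equation}
In particular $-\frac12W_t\le p_t^\top\ell_t\le\frac52W_t$, which proves the first claim of the lemma.

Put $\lambda_t=\mu_t/20$, so that $\lambda_t(u_t-p_{t-1})=-\mu_tp_{t-1}\ell_t$. Then $p_{t+1}=p_t+\lambda_t(u_t-p_{t-1})+\xi_t$, where
\[
\xi_t=(1-Z_t)p_{t+1}+p_t\big(w_t(\ell_t)-\mathbf 1+\mu_t\ell_t\big)+\mu_t(p_{t-1}-p_t)\ell_t .
\]
By \eqref{eq:w} and \eqref{eq:small},
\[
\|\xi_t\|_1\le\mu_t|p_t^\top\ell_t|+2\mu_t^2\|\ell_t\|_{[t]}^2+\tfrac12\mu_tW_t\le4\mu_tW_t\le\lambda_tW_t/\alpha_t .
\]
Fix a column $j$ and let $h_t=p_t^\top Be_j\in[-1,1]$. Using \eqref{eq:opt}, we obtain
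\begin{equation}\label{eq:rec}
h_{t+1}\le h_t-\lambda_th_{t-1}+2\lambda_tW_t/\alpha_t .
\end{equation}

\emph{Step 3: removing the delay.} Let $\varepsilon\le1$, so that $S_T\ge2000/\varepsilon$. Choose $\omega_T\in[0,1/2]$, and define $\omega_t=\lambda_t/(1-\omega_{t+1})$ for $t=T-1,\dots,2$. By backward induction, $\lambda_t\le\omega_t\le2\lambda_t\le1/10$ for $t<T$. Put
\[
\zeta_t=\frac{h_t-\omega_th_{t-1}}{1-\omega_t}.
\]
Subtract $\omega_{t+1}h_t$ from both sides of \eqref{eq:rec} and divide by $1-\omega_{t+1}$. The result is
\[
\zeta_{t+1}\le(1-\omega_t)\zeta_t+\omega_t\cdot2W_t/\alpha_t\qquad(2\le t<T).
\]
Let $s$ be the first index with $S_s\ge S_T/2$. Then $2\le s<T$ and $\zeta_s\le2$. For $s\le t<T$, Lemma~\ref{lem:pot} gives $2W_t/\alpha_t\le4\varepsilon$. Moreover $\sum_{t=s}^{T-1}\omega_t\ge(S_T/2-1)/20\ge S_T/80$. Hence
\[
\zeta_T\le4\varepsilon+2e^{-S_T/80}\le4\varepsilon+160/S_T\le4.1\,\varepsilon .
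\]
The choices $\omega_T=0$ and $\omega_T=1/2$ give, for every $j$,
\begin{equation}\label{eq:both}
p_T^\top Be_j\le4.1\,\varepsilon,\qquad (2p_T-p_{T-1})^\top Be_j\le4.1\,\varepsilon .
\end{equation}
The first inequality completes the proof. The second will be used for OMWU. \qed

\subsection{Proof of Theorem \ref{thm:ftrl}}\label{app:ftrl}

The function $F$ is concave. The minimizer in its definition is unique, so $F$ is differentiable and $x_{t+1}=\nabla F(L_t)$. Concavity and \eqref{eq:basic} give
\begin{equation}\label{eq:F}
x_{t+1}^\top\ell_t\le F(L_t)-F(L_{t-1})\le x_t^\top\ell_t,\qquad F(L_t)\le F(0)+D_R/\mu .
\end{equation}

\emph{Rates in (a).} By the first-order condition, $y_t$ maximizes $x_{t+1}^\top By$ over $Y_t$. Hence $U_t:=x_{t+1}^\top\ell_t\ge\alpha_t(f(x_{t+1})-v)\ge0$. By \eqref{eq:F} and $Y_{t+1}\subseteq Y_t$,
\[
0\le U_{t+1}\le x_{t+1}^\top\ell_{t+1}\le U_t .
\]
So $tU_t\le\sum_{s\le t}U_s\le F(L_t)-F(0)\le D_R/\mu$. Also $\rho_{t+1}=f(x_{t+1})-v-x_{t+1}^\top\ell_{t+1}\le f(x_{t+1})-v$. This proves the bounds, and shows that $F(L_t)\ge F(0)$.

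\emph{Rates in (b).} For $t\ge2$, redefine
\[
V_t=x_{t-1}^\top\ell_t-P(y_t),\quad \sigma_t=\|\ell_t-\ell_{t-1}\|_2,\quad W_t=V_t+7\sigma_t^2,\quad G_t=(x_{t-1}-x_t)^\top\ell_{t-1}.
\]
We have $P(y^*+s(y_t-y^*))=s^2P(y_t)$. Optimality of $s=1$ in $[0,1]$ gives $x_{t-1}^\top(\ell_t-b)\ge2P(y_t)$, so $V_t\ge P(y_t)\ge d(y_t)^2$. Next, $P((1-s)y^*+se_j)\le11ns^2$. Taking a best response $j$ to $x_t$ and $s=(f(x_t)-v)/(22n)$ gives
\[
V_{t+1}\ge(f(x_t)-v)^2/(44n).
\]

The quadratic part of $P$ and the optimality of $y_t$ give
\[
x_{t-1}^\top By-P(y)\le V_t-10\|By-\ell_t\|_2^2\qquad(y\in\Delta_m).
\]
Strong convexity of $R/\mu$ gives $G_t\ge\|x_t-x_{t-1}\|_2^2$, and so $|(x_t-x_{t-1})^\top z|\le\frac14G_t+2\|z\|_2^2$ for all $z$. These two facts replace \eqref{eq:conc} and \eqref{eq:cs}. The computations that led to \eqref{eq:mono} and \eqref{eq:now} now give
\begin{equation}\label{eq:ftrlb}
W_t-W_{t+1}\ge5\sigma_t^2+\tfrac12G_t,\qquad W_t\le x_t^\top\ell_t+3(W_t-W_{t+1}).
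\end{equation}
By \eqref{eq:F}, $x_t^\top\ell_t\le F(L_t)-F(L_{t-1})+G_{t+1}$. Summing, we find
\[
0\le(t-1)W_t\le F(L_t)-F(L_1)+5W_2 .
\]
Here $F(L_1)\ge F(0)$ because $L_1=b\ge0$, and $W_2\le V_2+0.7P(y_2)\le2$. Thus $tW_t\le C$ and $F(L_t)\ge F(0)-10$. The two rates follow. By \eqref{eq:ftrlb} and $x_1^\top\ell_1\ge0$, we have $\sum_{t\le T}x_t^\top\ell_t\ge-3W_2\ge-6$, which gives the regret bound.

\emph{Convergence.} In both cases $y_t\to y^*$, $f(x_t)\to v$, and $F(L_t)$ is bounded below. Since $L_t(i)\ge F(L_t)-R(e_i)/\mu$, there is $M$ with $L_t+M\mathbf 1\ge0$ for all $t$. For $x^*\in X^*$, the non-increasing sequence ${x^*}^\top L_t$ therefore has a finite limit $\Lambda(x^*)$, and $\Lambda$ is affine on $X^*$.

Suppose that $x_{t+1}\to\bar x$ along a subsequence. Then $\bar x\in X^*$, and $x_{t+1}\ge(1-o(1))\bar x$ coordinatewise. Taking the inner product with $L_t+M\mathbf 1$ gives $\liminf x_{t+1}^\top L_t\ge\Lambda(\bar x)$ along the subsequence. Now pass to the limit in
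\[
x_{t+1}^\top L_t+R(x_{t+1})/\mu\le{x^*}^\top L_t+R(x^*)/\mu .
\]
This shows that $\bar x$ minimizes the strictly convex function $\Lambda+R/\mu$ on $X^*$. So $(x_t)$ has only one limit point. \qed

\subsection{Proof of Theorem \ref{thm:lmwu}}\label{app:lmwu}

The feedback determines $x_{t+1}$, because
\[
x_{t+1}^\top Ay_t=x_t^\top Ay_t-\frac{\mu_t\operatorname{Var}_{x_t}(Ay_t)}{1-\mu_tx_t^\top Ay_t}
\]
is strictly decreasing in $\mu_t$ unless $Ay_t$ is constant.

Let $\mu_t'=\mu_t/(1-\mu_tv)\in[\mu_t,2\mu_t]$, so that $\mu_t'\le1$. The update is $x_{t+1}\propto x_tw_t(\ell_t)$ with $w_t(s)=1-\mu_t's$. This function satisfies \eqref{eq:w} with $\mu_t'$ in place of $\mu_t$, and $w_t(2\delta)/w_t(\delta)\le e^{-\delta\mu_t'}$. The only other property of $w_t$ used in Appendices~\ref{app:pot} and~\ref{app:delay} is the sign of the last term of \eqref{eq:REstep}. On the support of $x^*$ we have $|\ell_t|\le\alpha_t$. As $-\log(1-z)\le z+z^2$ for $|z|\le1/2$,
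\[
-{x^*}^\top\log w_t(\ell_t)\le4\mu_t^2\alpha_t^2 .
\]
Hence $\Phi_t(x^*)-\Phi_{t+1}(x^*)\ge\mu_t'W_t-4\mu_t^2\alpha_t^2$, while $W_t$ is still non-increasing.

Fix $T$. All the estimates up to round $T$ now hold with $D+4\sum_{s\le T}\mu_s^2\alpha_s^2$ in place of $D$, and with $\sum_{s\le t}\mu_s'\ge S_t$ in place of $S_t$. This proves the bound. If the series converges, then $\Phi_t(\bar x)+4\sum_{s\ge t}\mu_s^2\alpha_s^2$ is non-increasing, and the convergence argument of Theorem~\ref{thm:mwu} applies to it. \qed

\subsection{Proof of Theorem \ref{thm:omwu}}\label{app:omwu}

Let $s$ be the first round, if any, in which $Ay_s$ is not constant. Up to round $s$ we have $\hat x_t=x_1$, and the feedback of round $s+1$ determines $\mu$. So the column player always knows $\hat x_{t-1}$ before round $t$.

The sequence $\hat x_t$ follows MWU, so both lemmas apply to it. Let $p_t$ and $\tilde p_t$ be $\hat x_t$ and $x_t$ conditioned on $I$. For $t\ge2$ we have $x_t\propto\hat x_te^{-\mu\ell_{t-1}}\propto\hat x_t^2/\hat x_{t-1}$, and hence
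\[
(1+\chi_t^2)\,\tilde p_t=2p_t-p_{t-1}+\frac{(p_t-p_{t-1})^2}{p_{t-1}} .
\]
The last vector has $\ell_1$-norm $\chi_t^2\le3W_t$. If $\varepsilon=D/(\alpha_tS_t)\le1$, then \eqref{eq:both} and \eqref{eq:small} give
\[
f(\tilde p_t)-v\le4.1\,\varepsilon+3W_t,\qquad \tilde p_t^\top\ell_t\ge-4W_t .
\]
For $i\notin I$ we have $x_t(i)/x_t(i_0)\le\hat x_t(i)/\hat x_t(i_0)$. By Step 1 of Appendix~\ref{app:delay}, $x_t$ has mass at most $\varepsilon$ outside $I$. As in \eqref{eq:split}, both $f(x_t)-v$ and $\rho_t$ are then at most $5.1\,\varepsilon+7W_t\le6\varepsilon$.

Under the convergence conditions, $p_t$ converges to a point of $X^*$ and $\|p_t-p_{t-1}\|_1\le\chi_t\to0$. So $\tilde p_t$ and $x_t$ have the same limit as $p_t$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use (i) and (ii) only at times when $S_t\ge1$, so we may assume $r<1$. Throughout, $K$ is large. We write $\lesssim$ for an inequality up to a factor $2^{o(K)}$ that is uniform over rounds and rows. The step sizes satisfy
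\begin{equation}\label{eq:steps}
S_{2T}\le2S_T,\qquad T\mu_{2T}\ge\tfrac{1-\beta}2S_T,\qquad \sum_{s\le t}\mu_sS_s^{-q}\le\frac{S_t^{1-q}}{1-q}.
\end{equation}

\emph{Step 1: the game.} The rows are $+,-,1,\dots,K$. Let $\eta=K^{-3}$, $c_1=\eta/4$, and $c_j=2^{-j}K^{-5}$ for $2\le j\le K$. Define the affine functions
\[
\psi_1(x)=x(1)-\eta\big(x(+)-x(-)\big)+c_1,\qquad \psi_j(x)=x(j)-\tfrac12x(j-1)+c_j\quad(j\ge2).
\]
They telescope:
\begin{equation}\label{eq:tele}
\sum_{j=1}^k2^{j-1}\psi_j(x)=2^{k-1}x(k)-\eta\big(x(+)-x(-)\big)+\frac\eta4+\frac{(k-1)\eta}{2K^2}.
\end{equation}
The columns are the pairs $(j,\pm)$, with entries $A_{i,(j,\pm)}=\frac12\pm\frac14\psi_j(e_i)\in[0,1]$. Thus $f(x)=\frac12+\frac14\max_j|\psi_j(x)|$.

Put $x^*(j)=(K-j)2^{-j}K^{-5}$, so that $\psi_j(x^*)=0$ for $j\ge2$. Choose $x^*(\pm)$ so that $\psi_1(x^*)=0$ and the coordinates sum to one. Then $x^*(+)=\frac58+o(1)$ and $x^*(-)=\frac38+o(1)$. Hence $x^*$ is a mixed strategy, $v=1/2$ and ${x^*}^\top B=0$. We write
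\[
a_t=\max_j|\psi_j(x_t)|=4(f(x_t)-v).
\]

\emph{Step 2: cumulative losses decrease slowly.} Suppose that $\nu_t:=v-g(y_t)\le C_KS_t^{-q}$ for all $t$. Put
\[
z_t(j)=y_t(j,+)-y_t(j,-),\qquad \theta_t(j)=z_t(j)-\tfrac12z_t(j+1),\qquad \gamma_t=\sum_jc_jz_t(j),
\]
with $z_t(K+1)=0$. Then $4\ell_t(\pm)=\gamma_t\mp\eta z_t(1)$ and $4\ell_t(j)=\gamma_t+\theta_t(j)$. The vector $\ell_t+\nu_t\mathbf 1$ is non-negative and has mean $\nu_t$ under $x^*$. As $x^*(\pm)\ge1/4$, we get $\ell_t(+)+\ell_t(-)\le2\nu_t$, that is, $\gamma_t\le4\nu_t$. Using $\ell_t\ge-\nu_t\mathbf 1$ again,
\begin{equation}\label{eq:slow}
\theta_t(j)\ge-8\nu_t,\qquad \eta|z_t(1)|\le8\nu_t .
\end{equation}

Let $Q_t=\frac14\sum_{s<t}\mu_sz_s(1)$ and $\Theta_t(j)=\frac14\sum_{s<t}\mu_s\theta_s(j)$. Up to a common factor, MWU gives weight $e^{\pm\eta Q_t}$ to row $\pm$ and weight $e^{-\Theta_t(j)}$ to row $j$. These weights sum to at least $2$. Together with a telescoping sum, this gives
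\begin{equation}\label{eq:weights}
x_t(j)\le e^{-\Theta_t(j)},\qquad Q_t=\sum_{j=1}^K2^{1-j}\Theta_t(j).
\end{equation}
By \eqref{eq:slow} and \eqref{eq:steps}, the decreases of $\Theta_s(j)$ up to round $t$ add up to at most
\[
\Gamma_t:=2\sum_{s\le t}\mu_s\nu_s\lesssim S_t^{1-q}.
\]

Put $\varepsilon_T=64KC_KS_T^{-r}$, and consider the following property:
\begin{itemize}
\item[(H)] for every $T$ with $S_T\ge2^{K/2}$, some round $t\in(T,2T]$ has $a_t\le\varepsilon_T$.
\end{itemize}
Clearly (i) implies (H). We show that (H) is impossible, and then that (ii) also implies (H).

\emph{Step 3: (H) is impossible.} Let $T_1$ be the first index with $S_{T_1}\ge2^{K/2}$, and let $t_1\in(T_1,2T_1]$ be given by (H). Then $\psi_1(x_{t_1})\le\varepsilon_{T_1}\le\eta/8$, so $x_{t_1}(+)-x_{t_1}(-)\ge1/8$. It follows that $\eta Q_{t_1}\ge\tanh(\eta Q_{t_1})\ge1/8$. By \eqref{eq:weights}, some row $k$ has
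\[
\Theta_{t_1}(k)\ge2^kK^2/16 .
\]
Since $\Theta_{t_1}(k)\le S_{2T_1}\le2^{K/2+1}+2$, we have $k<K$.

Whenever $\Theta_t(k)\ge2^kK^2/32$, \eqref{eq:weights} gives $x_t(k)\le c_{k+1}$, and hence
\begin{equation}\label{eq:dead}
a_t\ge\psi_{k+1}(x_t)\ge c_{k+1}/2\gtrsim2^{-k}.
\end{equation}
At $t=t_1$ this gives $2^{-k}\lesssim2^{-rK/2}$, so $k\ge rK/2-o(K)$.

Fix $r'\in(1-q,r)$, and let $T_2$ be the first index with $S_{T_2}\ge2^{k/r'}$. Since $r'<r$, the lower bound on $k$ gives $S_{T_2}>S_{2T_1}$, so $T_2>t_1$. Since $r'>1-q$ and $\Gamma_{2T_2}\lesssim2^{k(1-q)/r'}$, it also gives $\Gamma_{2T_2}\le2^k$. Thus $\Theta_t(k)\ge2^kK^2/32$ throughout $(T_2,2T_2]$, and \eqref{eq:dead} holds there. Property (H) now implies $2^{-k}\lesssim\varepsilon_{T_2}\lesssim2^{-kr/r'}$. This is false for large $K$, because $r>r'$ and $k\ge rK/2-o(K)$.

\emph{Step 4: (ii) implies (H).} Assume (ii). Suppose that $S_T\ge2^{K/2}$ and that $a_t>\varepsilon_T$ throughout $(T,2T]$. The sum of $4\rho_t$ over these rounds is at most $8C_KTS_T^{-r}$. So at least $T/2$ of them satisfy
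\[
4\rho_t\le16C_KS_T^{-r}\le a_t/(4K).
\]
Fix such a round. All terms on the right of the identity
\[
4\rho_t=a_t(1-\|z_t\|_1)+\sum_j|z_t(j)|\big(a_t-\sgn(z_t(j))\,\psi_j(x_t)\big)
\]
are non-negative. Hence $\|z_t\|_1\ge1/2$. An index $k$ that maximizes $|z_t(k)|$ then has $|z_t(k)|\ge1/(2K)$, and so $\sgn(z_t(k))\,\psi_k(x_t)\ge a_t/2$. By maximality, $\theta_t(k)$ has the sign of $z_t(k)$ and modulus at least $1/(4K)$. Since $\nu_t\le C_K2^{-qK/2}$, \eqref{eq:slow} forces $z_t(k)>0$ and $k\ge2$. Thus
\begin{equation}\label{eq:hit}
\theta_t(k)\ge\frac1{4K},\qquad x_t(k)+c_k\ge\frac{a_t}2 .
\end{equation}

We claim that $\Theta_t(k)\le4/\varepsilon_T$. If $x_t(k)\ge a_t/4$, then \eqref{eq:weights} gives $\Theta_t(k)\le\log(4/\varepsilon_T)$, and the claim holds. Otherwise $x_t(k)<a_t/4\le c_k$. Since $2^kc_k=\eta/K^2$, \eqref{eq:tele} gives $x_t(+)-x_t(-)=\frac14+o(1)$. The inequalities $\psi_j(x_t)\le a_t\le K^{-5}$ give, by induction on $j$, $x_t(j)\le\eta+2a_t\le2\eta$ for all $j$. Hence $x_t(+)=\frac58+o(1)$ and $x_t(-)=\frac38+o(1)$, so $0\le\eta Q_t\le1$. As $x_t(j)\le x_t(-)$, every $\Theta_t(j)$ is non-negative. Now \eqref{eq:weights} yields
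\[
\Theta_t(k)\le2^k/\eta\le1/c_k\le4/a_t\le4/\varepsilon_T ,
\]
which proves the claim.

One index $k$ occurs in at least $T/(2K)$ of these rounds. Apply the claim in the last of them, and \eqref{eq:hit} in the others:
\[
\Big(\frac T{2K}-1\Big)\frac{\mu_{2T}}{16K}-\Gamma_{2T}\le\frac4{\varepsilon_T}.
\]
By \eqref{eq:steps}, this gives $S_T\lesssim S_T^{1-q}+S_T^{r}$. That is false for large $K$, because $q>0$, $r<1$ and $S_T\ge2^{K/2}$. So (ii) implies (H), and both (i) and (ii) are impossible.

The last statement of the theorem is the case $q=r$. \qed

\end{document}
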